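# A Cutting Method That Discards All Cutting Planes: Polynomial Complexity in Almost Linear Memory for Polyhedral and Piecewise Algebraic Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A randomized method is proposed for minimizing a Lipschitz convex function of $n$ variables given by a first-order oracle. It applies in two cases: the plane sections of the level sets are bounded by algebraic curves of degree at most $S$, or the function is polyhedral with slopes in $S^{-1}\mathbb Z^n$ and the domain is a ball or a cube. All cutting planes are discarded after every iteration. Only a short list of points is kept, from which the shape of the current level set is recovered by new oracle calls. Let $L=\log_2(nS/\varepsilon)$. For every fixed $\alpha\in(0,1]$, the method finds an $\varepsilon$-solution with probability at least $2/3$, using $O((nL)^{1+\alpha})$ bits of memory and $(nL)^{O(1/\alpha)}$ oracle calls. Such bounds follow, in particular, for exact minimization of integer-valued submodular functions. Arbitrary convex functions are not covered.

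## 1. INTRODUCTION

Cutting methods reach high accuracy by remembering what the oracle has told them, and this memory is their main expense. Zabotin and Yarullin [1] showed that Kelley's method [2] and the level method [3] still converge if any part of the accumulated planes is discarded at suitable moments. Their result bounds neither the storage between these moments nor the resulting number of iterations. This raises the question of how much can be discarded without losing fast convergence.

Methods that keep $O(n)$ planes, such as those of [4, 5], still store about $n^2$ numbers. The subgradient method stores $O(n)$ numbers but needs on the order of $\varepsilon^{-2}$ calls. Woodworth and Srebro [6] asked whether nearly linear memory is compatible with polynomially many calls at high accuracy. The recursive method of [7] uses $O((n^2/q)\ln(1/\varepsilon))$ bits and $O((C(n/q)\ln(1/\varepsilon))^q)$ calls. With almost linear memory, this is exponential in a power of $n$.

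In the other direction, memory $n^{1.25-\delta}$ forces a superlinear number of calls even for maxima of polynomially many affine functions [8]; see also [9]. For the feasibility problem with a separation oracle that may vary with time, almost linear memory can force the number of calls to grow as a power of $1/\varepsilon$ [10]; see also [11].

This paper shows that polynomial complexity and almost linear memory are compatible for the standard nonsmooth classes. These include maxima of affine functions or convex polynomials, largest eigenvalues, rational polyhedral functions with any number of pieces, and Lovász extensions. The function is accessed only through the oracle.

The method stores points rather than planes. That a few stored points can give renewed access to many pieces of particular polyhedral functions was observed in [10, Section 3.1], as an obstacle to lower bounds. Here a general construction is given. Sums of a few stored vectors generate polynomially many *nodes*, and one common translation of the nodes is chosen by minimizing a randomly tilted convex function. After this translation each node meets at most one sharp direction of the level set, while the nodes together reveal all its directions. The first property also allows the translation to be found in small memory.

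## 2. PROBLEM SETTING

Let $B$ be the Euclidean unit ball of $\mathbb R^n$, $n\ge2$, and let $D$ be a known convex compact set with $n^{-1}B\subset D\subset B$. Consider the problem

$$f^*=\min\{f(x):x\in D\}.\tag{1}$$

Here $f$ is convex, and on $D$ both $|f|$ and the norms of its subgradients are at most 1. The oracle returns $f(x)$ and a subgradient, always the same one at the same point. Put $Q_\beta=\{x\in D:f(x)\le\beta\}$. We assume that one of the following conditions holds with a known positive integer $S$.

**(a)** For every $\beta$ and every two-dimensional affine plane, the boundary of the section of $Q_\beta$ by this plane lies on an algebraic curve of degree at most $S$. The curve may be reducible.

**(b)** The function $f$ is a maximum of finitely many affine functions with slopes in $S^{-1}\mathbb Z^n$, and $D$ is a ball or a coordinate cube.

For example, let $D$ be a ball or a cube. Then (a) holds with $S=mq+2n$ for a maximum of $m$ convex polynomials of degree at most $q$. It holds with $S=m+2n$ for the largest eigenvalue of a symmetric $m\times m$ matrix depending affinely on $x$.

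Memory means the number of bits kept between oracle calls [6]. The method may reread a read-only random tape; Remark 3 shows how to dispense with it.

Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2)$. Put $L=\log_2(nS/\varepsilon)$, increased if necessary to an integer exceeding a large constant that depends on $\alpha$. Put

$$P=(nL)^3,\qquad k=\lceil (nL)^\alpha\rceil,\qquad d=\lceil51/\alpha\rceil,\qquad J=k^d,$$

so that $P^{17}\le J\le P^{18}$. Constants in $O(\cdot)$ may depend on $\alpha$. The symbol poly denotes a bound $P^{c/\alpha}$ with an absolute constant $c$, which may vary between occurrences.

We need three definitions.

- A point $x$ is *$\Gamma$-deep* in a convex body $Q$ if $x-Q\subset\Gamma(Q-x)$.
- A matrix $T$ is a *$\Gamma$-frame* of $Q$ if $TB\subset Q-Q\subset\Gamma TB$.
- A matrix is *recoverable* if each entry can be computed from the stored data and the tape, always with the same result, using poly oracle calls and $O(nL)$ additional bits.

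Quadratic forms are identified with their matrices, and $\|s\|_A^2=s^TAs$. We write $\Delta_sg(y)=g(y+s)+g(y-s)-2g(y)$.

## 3. THE CUTTING METHOD AND DISCUSSION

Let $\sigma=2^{-c_1L}$, $\Theta=2^{c_2L}$, $h=2^{-c_3L}$, and $\delta=2^{-c_4L}$. The integers $c_1,\dots,c_4$ depend only on $\alpha$, and each is sufficiently large in terms of the preceding ones.

Start with $\beta=1$, $x=0$, $T=I/n$. Repeat the following steps $O(nL)$ times, and output the best point $y$ found.

**1.** Using $x$ and $T$, draw $y$ uniformly from $Q_\beta$, and put $\beta'=f(y)$. Draw $x'$ uniformly from $Q_{\beta'}$ by rejection.

**2.** From the covariance of a sample of $Q_{\beta'}$, construct a recoverable matrix $T_1$ such that

$$B\subset T_1^{-1}(Q_{\beta'}-x')\subset P^3B.\tag{2}$$

Steps 3 and 5 are written in these *normalized coordinates*. Let $p$ be the gauge (Minkowski function) of the middle set in (2). Let $e_1,\dots,e_n$ be the columns of $E=\sigma T_1^{-1}$. The choice of $c_1$ ensures that $\sum_m\|e_m\|\le1$. Also $\|E^{-1}\|\le2/\sigma$.

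**3.** Draw the following independent vectors:

- $u_{lj}$, for $l\le d$ and $j\le k$, with density proportional to $\exp(-\|u\|_1)$;
- $\xi$, with density proportional to $\exp(-P^6\|\xi\|_1)$;
- $w$, standard normal;
- $z_i$, for $i\in\{1,\dots,k\}^d$, uniform on $E[0,1]^n$. These are read from the tape when needed.

Define the nodes and the auxiliary function by

$$y_i(v)=v+u_{1i_1}+\dots+u_{di_d}+z_i,\qquad \Phi(v)=\frac1J\sum_ip(y_i(v))-\langle\xi,v\rangle .\tag{3}$$

Find $\tilde v$ with $\Phi(\tilde v)\le\min\Phi+2\delta$, as described in Lemma 3.

**4.** Store the *record*. It consists of $\beta'$, $x'$, $T_1\tilde v$, $T_1w$, all $T_1u_{lj}$, and the tape address of the $z_i$. Discard the previous record and all cutting planes.

**5.** Let $\mathcal E$ consist of the vectors $e_m$ and $e_m+e_{m'}$, $m<m'$. Put $D_e(y)=h^{-2}\Delta_{he}p(y)$ and $\tilde y_i=y_i(\tilde v)$. Each node defines a quadratic form $R_i$ as follows.

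- Suppose that $D_e(\tilde y_i)\le\Theta$ for all $e\in\mathcal E$. Take the quadratic form with values $D_e(\tilde y_i)$ at the vectors $e\in\mathcal E$, add the form $s\mapsto(3n/\Theta)\|E^{-1}s\|^2$, and call the sum $\tilde H_i$. Put $R_i=\tilde H_i/(1+w^T\tilde H_iw)$.
- Otherwise, take the first $e$ with $D_e(\tilde y_i)>\Theta$. Let $g$ be the difference of subgradients of $p$ at $\tilde y_i+he$ and $\tilde y_i-he$. Put $R_i=gg^T/\langle g,w\rangle^2$.

Let $V$ map $B$ onto the unit ellipsoid of $W=\sum_iR_i$, written in the original coordinates. The new frame $T$ is $V$ divided by a fixed poly factor. Set $(\beta,x)=(\beta',x')$.

**Remark 1.** Step 5 is a rule for recomputing the entries of $T$; none of its matrices is stored. In the original coordinates the $e_m$ are the coordinate vectors multiplied by $\sigma$. Hence the rule uses only the record, the tape, and the oracle. It does not use $T_1$ or any earlier frame, so its cost does not grow from one iteration to the next.

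**Remark 2.** All numbers are rounded to $O(L)$ bits, except for the determinants in Lemma 1. The subroutines are nested to a bounded depth, and each magnifies errors by at most $2^{O(L)}$. The error of a subgradient is measured in the subgradient inequality. Thus all rounding errors can be made smaller than any fixed power of $\delta$, and they are omitted below. A procedure that exceeds its budget of steps or bits stops and returns the best point it has found.

**Remark 3.** The tape can be replaced by $O(nL)$ stored random bits, by Newman's argument [12]. The method sees only a table of rounded answers on a grid of $2^{O(nL)}$ points. Up to rounding, this table also determines the error of the output. There are at most $2^{2^{O(nL)}}$ such tables. Hoeffding's inequality and a union bound therefore give a list of $2^{O(nL)}$ tapes whose random member does almost as well as a random tape on every table. The list is not explicit, which the model of [6] permits.

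Several ingredients are known. Step 1 is pure adaptive search [13]. Computing the distribution of a randomly tilted minimizer by a change of variables is familiar from objective perturbation [14] and from the Aleksandrov maximum principle. The smoothing in part 4 of the proof of Theorem 1 is a variant of the entropic barrier [15]. For linear algebra in linear space, see [16].

## 4. CONVERGENCE AND COMPLEXITY OF THE METHOD

All lemmas and proofs are placed in the Appendix. The first theorem describes the nodes at the solution of the auxiliary problem. It holds for every convex body satisfying (2), without conditions (a) or (b).

For the analysis only, let $\varphi$ be the convolution of $p$ with the normal density of covariance $\eta^2I$, where $0<\eta\sqrt n\le\delta$. Then $\varphi$ is smooth and 1-Lipschitz, its Hessian is positive definite, and $p\le\varphi\le p+\delta$. Put $F(v)=J^{-1}\sum_i\varphi(y_i(v))$. Let $\hat v$ minimize $F(v)-\langle\xi,v\rangle$, and put $y_i=y_i(\hat v)$ and $H_i=\nabla^2\varphi(y_i)$.

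**Theorem 1.** *There are a number $K=\mathrm{poly}$, independent of $\eta$, and an event $\Omega$ of probability $1-O(1/P)$ with the following properties. On $\Omega$, the point $\hat v$ exists, $\|y_i\|\le K$ for all $i$, and:*

*(i) $F(\hat v+s)-F(\hat v)-\langle\xi,s\rangle\ge\|s\|^2/K-\delta$ whenever $\|s\|\le P^7$;*

*(ii) for every $i$ there is a unit vector $b_i$ such that*

$$s^TH_is\le K\|s\|^2,\qquad \Delta_s\varphi(y_i)\le K(\|s\|^2+\delta)\qquad\text{for all }s\perp b_i;$$

*(iii) $\sum_iH_i/(1+\operatorname{tr}H_i)\succeq I/K$.*

*Moreover, for every Borel set $\mathcal N$ and every $i$,*

$$\Pr(\Omega,\ y_i\in\mathcal N)\le K\sup_y\mathbb E\big[(1+\operatorname{tr}\nabla^2\varphi(y+z_i))\,\mathbf 1_{\mathcal N}(y+z_i)\big].\tag{4}$$

Properties (i) and (ii) make step 3 solvable in small memory. Under (a) or (b), inequality (4) shows that step 5 reads the matrices in (iii) with sufficient accuracy. This gives the following statement.

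**Theorem 2.** *Let (a) or (b) hold. Suppose that an iteration starts with $\beta>f^*+\varepsilon$, a $P^2$-deep point of $Q_\beta$, and a recoverable poly-frame of $Q_\beta$. Then it takes poly oracle calls and $O(knL)$ bits. With probability $1-O(nL/P)$, either $f(y)\le f^*+\varepsilon$, or the iteration ends with a $P^2$-deep point and a recoverable poly-frame of $Q_{\beta'}$. The bounds for the new frame do not depend on those for the old one.*

The main result follows.

**Theorem 3.** *Let problem (1) satisfy (a) or (b), and fix $\alpha\in(0,1]$. With probability at least $2/3$, the method returns $y\in D$ with $f(y)\le f^*+\varepsilon$. It uses $O((nL)^{1+\alpha})$ bits of memory and $O((nL)^{c/\alpha})$ oracle calls, where $c$ is an absolute constant.*

**Corollary.** *Let an integer-valued submodular function on an $n$-element set be bounded in absolute value by a known $M\ge2$. With probability at least $2/3$, an exact minimizer can be found using $O((n\log(nM))^{1+\alpha})$ bits and $O((n\log(nM))^{c/\alpha})$ function evaluations, where $c$ is an absolute constant.*

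## 5. CONCLUSION

For problems satisfying (a) or (b), no cutting plane has to survive an iteration. A record of $O((nL)^\alpha)$ points replaces the planes, and the number of oracle calls remains polynomial in $n$ and $L$. The exponents are large, so the result is theoretical.

The question of [6] in its original form asks for more: a deterministic method, a polylogarithmic overhead in memory, and arbitrary Lipschitz convex functions. That form is not settled here. Conditions (a) and (b) are used only in Lemma 4, to exclude curvature that fluctuates at every scale.

## APPENDIX

We use two published facts.

**Sampling** [17]. Let a convex function $U$ be given on a cube, with its Lipschitz constant and the side of the cube at most $R$. A Metropolis walk on a grid samples the density proportional to $\exp(-U)$ within total variation distance $t$. It takes a number of steps polynomial in $n$, $R$, and $1/t$, and it stores only its current point.

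**Isotropic position** [18, 19]. A convex body with centroid 0 and covariance $I$ contains $B$ and lies in $(n+1)B$. Its one-dimensional marginal densities are at most 1. A log-concave density $\nu$ with mean 0 and covariance $I$ satisfies $\nu(s)\ge2^{-n}\nu(0)$ for $\|s\|\le1/9$.

**Lemma 1.** *(1) Let $W$ be recoverable and positive definite, with eigenvalues between $2^{-O(L)}$ and $2^{O(L)}$. Then some $V$ with $V^TWV=I$ is recoverable.*

*(2) Let $Q=\{\Psi\le0\}$, where $\Psi$ is convex and $\Psi(x)<0$. Suppose that the Lipschitz constant of $\Psi$, the diameter of $Q$, and $1/|\Psi(x)|$ are at most $2^{O(L)}$. Then a value and a subgradient of the gauge of $Q-x$ cost $O(L)$ calls for $\Psi$.*

**Proof of Lemma 1.** (1) Orthonormalize the coordinate vectors with respect to $W$. Up to sign, each resulting entry is a minor of $W$ divided by the square root of the product of two leading minors. It therefore suffices to compute the determinant of an integer matrix $X$ with $O(L)$-bit entries.

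Modulo a prime exceeding $n$, the traces of $X,\dots,X^n$ are obtained by repeatedly multiplying coordinate vectors by $X$. This stores $O(n)$ residues. Newton's identities then give the determinant modulo that prime. The determinant has $O(nL)$ bits, so it is assembled by the Chinese remainder theorem from $O(nL)$ primes of $O(\log(nL))$ bits, taken one at a time.

(2) Bisection along the given ray finds the boundary point $y$. For $g\in\partial\Psi(y)$ we have $\langle g,y-x\rangle\ge|\Psi(x)|$, and $g/\langle g,y-x\rangle$ is a subgradient of the gauge. ∎

The next lemma holds for any convex function with bounded level sets. It will also be applied to $\Phi$.

**Lemma 2.** *Given a poly-deep point and a recoverable poly-frame of $Q_\beta$, steps 1 and 2 take poly calls and $O(nL)$ bits. With probability $1-O(1/P)$, either $y$ has the required accuracy, or $x'$ is $P^2$-deep in $Q_{\beta'}$, inclusion (2) holds, and*

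$$\beta'-f(x')\ge(\beta'-f^*)/P^2 .$$

*If such frames are available at every step, then $O(nL)$ repetitions of step 1 reduce $\beta-f^*$ by any prescribed factor $2^{O(L)}$, with probability $1-O(nL/P)$.*

**Proof of Lemma 2.** In the coordinates of the frame, $Q_\beta-x$ lies between balls of radii $1/\mathrm{poly}$ and poly. Let $p_0$ be its gauge. Sample with $U=R\max(p_0-1,0)$ on a cube containing it. The mass outside the body is at most $n/(R-n)$. Hence, at poly cost, all samples may be treated as uniform, except with probability $1/P$.

Apart from a possible atom corresponding to $\beta'=f^*$, the ratio $\operatorname{vol}Q_{\beta'}/\operatorname{vol}Q_\beta$ is uniform on $[0,1]$. We may thus assume that it is at least $1/P$, and then $P^2$ rejection trials suffice except with probability $1/P$. In isotropic coordinates of $Q_\beta$, every width of $Q_{\beta'}$ is at least $1/P$. The old frame, rescaled, is therefore a poly-frame of $Q_{\beta'}$.

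A copy of $Q_{\beta'}$ contracted by the factor $1-1/(nP)$ toward one of its points has relative volume at least $1-1/P$. Contraction toward a minimizer gives the bound on $f(x')$. Contraction toward the centroid gives $x'+B/(nP)\subset Q_{\beta'}$ in isotropic coordinates of $Q_{\beta'}$. Thus $x'$ is $P^2$-deep.

By Chebyshev's inequality, the empirical covariance $\Sigma$ of poly samples is within a factor 2 of the true one, except with probability $1/P$. It is recoverable, since the samples can be regenerated from the tape. Take $V^T\Sigma V=I$ and $T_1=\Sigma V/(2nP)$. Then $T_1T_1^T=\Sigma/(2nP)^2$, which gives (2).

Finally, each step halves the volume or finishes with probability at least $1/3$. On the other hand, $\operatorname{vol}Q_\beta\ge((\beta-f^*)/(\beta_0-f^*))^n\operatorname{vol}Q_{\beta_0}$ for $\beta\le\beta_0$. The last assertion follows from Chernoff's inequality. ∎

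**Proof of Theorem 1.** The event $\Omega$ is the intersection of the events introduced below.

*1. Localization and growth.* By Markov's inequality, with probability $1-O(1/P)$,

$$\|\xi\|\le P^{-3}/4,\qquad J^{-1}\sum_i\|y_i(0)\|\le P^2.$$

Recall that $p\ge P^{-3}\|\cdot\|$. Hence, for every tilt of norm at most $P^{-3}/2$, the minimizer exists and lies in $P^6B$. The set $\{\Phi\le\Phi(0)+1\}$ also lies in $P^6B$.

Fix $u$ and $z$. The gradient of the conjugate function $F^*$ has norm at most $P^6$ on the ball of radius $P^{-3}/2$. Let $t\le P^{-3}/4$. Consider the second difference of $F^*$ at $\xi$, with step $t$ along a coordinate axis. Its integral along that axis over $\|\xi\|\le P^{-3}/4$ is at most $2P^6t^2$. So its expectation on this event is at most $P^{12}t^2$.

With probability $1-1/P$, these differences are therefore at most $P^{14}t^2$ for all axes and all dyadic $t\in[\delta,P^{-3}/4]$. Fenchel's inequality then gives

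$$F(\hat v+s)-F(\hat v)-\langle\xi,s\rangle\ge t\|s\|_\infty-P^{14}t^2.$$

Taking $t$ within a factor 2 of $P^{-16}\|s\|$ proves (i). If this $t$ is below $\delta$, then (i) is trivial for large $K$.

*2. A determinant inequality.* Fix $z$, and regard $F$ as a convex function of $(v,u)$. Let $q$ and $q_1$ be the densities of $\xi$ and $u$. On the event that $\hat v$ exists, the pair $(\hat v,u)$ has density

$$q(\nabla_vF)\,q_1(u)\det F_{vv}.\tag{A.1}$$

Put $c=P^{-7}$. Let $G(v,u)$ be smooth and convex, with $\|\nabla_vG\|\le4c$ and $\|\nabla_{u_{lj}}G\|\le1$. Put $M_G=(F+G)_{vv}$, and let $\Sigma_G$ be the Schur complement of $M_G$ in the full Hessian of $F+G$. Consider the map

$$(v,u)\mapsto\big(\nabla_v(F+G),\ u+c\nabla_u(F+G)\big).$$

Up to a scaling of its second block, it is the gradient of the strictly convex function $F+G+\|u\|^2/(2c)$. Hence it is injective. Its Jacobian determinant is $\det M_G\det(I+c\Sigma_G)$.

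Replacing the arguments of $q$ and $q_1$ in (A.1) by the two components of this map changes each density by a factor of at most 2. A change of variables therefore gives

$$\mathbb E\left[\frac{\det M_G}{\det F_{vv}}\det(I+c\Sigma_G)\right]\le4.\tag{A.2}$$

Here the matrices are evaluated at $(\hat v,u)$, and the expectation is restricted to the event that $\hat v$ exists. Both factors in (A.2) are at least 1.

*3. Each node has at most one sharp direction.* Fix a smooth convex 1-Lipschitz function $\psi$, and take

$$G_0=cJ^{-1}\sum_i\psi(y_i(v))+c\sqrt{1+\|v\|^2}.$$

Then $M=M_{G_0}$ equals $\sum_iA_i+C$, where $A_i=J^{-1}(\nabla^2\varphi+c\nabla^2\psi)(y_i)$ and $C$ is the Hessian of the last term. Since $\|\hat v\|\le P^6$, we have $P^{-26}I\preceq C\preceq I$. By (A.2), with probability $1-O(1/P)$,

$$F_{vv}\succeq M/P,\qquad \Sigma_{G_0}\preceq P^8I.\tag{A.3}$$

Put $\Pi_i=M^{-1/2}A_iM^{-1/2}$. Let $\lambda_i<1$ be its largest eigenvalue and $\rho_i$ the sum of the others. Let $\mu_i$ be the second elementary symmetric function of all its eigenvalues.

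Apply (A.2) to $G=G_0+c(\varphi+c\psi)(y_i(v))$, for which $M_G=M+cJA_i$. This gives $\mathbb E\det(I+cJ\Pi_i)\le4$, and so $\mathbb E\mu_i\le4/(cJ)^2$. Since $J\ge P^{17}$, we have $\sum_i\mu_i\le P^{-2}$ with probability $1-O(1/P)$. The inequalities $\lambda_i\rho_i\le\mu_i$ and $\rho_i^2\le2\mu_i$ then yield

$$\sum_i\lambda_i\rho_i\le P^{-2},\qquad \rho_i\le1/2.\tag{A.4}$$

Now fix a node $i$. For a node $m$, let $\theta_{lm}=1$ if $m_l=i_l$, and let $\theta_{lm}=0$ otherwise. Apply the second bound in (A.3) to the block $u_{li_l}$. By the variational formula for a Schur complement, there is a matrix $X_l$ with

$$\sum_m\|\theta_{lm}s-X_ls\|_{A_m}^2+\|X_ls\|_C^2\le P^8\|s\|^2\qquad\text{for all }s.$$

In particular, $\|X_l\|\le P^{17}$. Put $X=X_d\cdots X_1$. The product $\prod_l\theta_{lm}$ equals 1 for $m=i$ and 0 for every other node. Also

$$\Big(\prod_l\theta_{lm}\Big)s-Xs=\sum_{l=1}^d\Big(\prod_{l'>l}\theta_{l'm}\Big)(\theta_{lm}I-X_l)X_{l-1}\cdots X_1s .$$

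Every summand has $A_m$-seminorm at most $P^{17d}\|s\|$. Consequently,

$$\|s-Xs\|_{A_i}^2+\|Xs\|_{M-A_i}^2\le K_0\|s\|^2,\qquad K_0=\mathrm{poly}.$$

Minimizing the left-hand side over all vectors in place of $Xs$, we get

$$M^{1/2}\Pi_i(I-\Pi_i)M^{1/2}\preceq K_0I.$$

Let $a_i$ be $M^{1/2}$ times a top unit eigenvector of $\Pi_i$. The other eigenvalues of $\Pi_i$ are at most $1/2$ by (A.4). Therefore

$$A_i=\lambda_ia_ia_i^T+A_i',\qquad 0\preceq A_i'\preceq2K_0I,\qquad A_i'\preceq\rho_iM,\qquad \lambda_i(1-\lambda_i)\|a_i\|^2\le K_0.\tag{A.5}$$

*4. Proof of (ii).* For $\tau>0$ and $g\in\mathbb R^n$, let $\nu_g$ be the probability density proportional to

$$\exp\big((\langle g,y\rangle-\varphi(y)-\|y\|^2/2)/\tau\big).$$

Let $\Lambda(g)$ be $\tau$ times the logarithm of its normalizing integral. Then $\nabla\Lambda(g)$ is the mean of $\nu_g$. Also $\nabla^2\Lambda(g)=\operatorname{Cov}(\nu_g)/\tau\preceq I$, by the Brascamp–Lieb inequality. Integration by parts gives $g-\nabla\Lambda(g)=\mathbb E_{\nu_g}\nabla\varphi$, a vector of norm at most 1.

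It follows that $\psi_\tau=\Lambda^*-\|\cdot\|^2/2$ is finite, smooth, convex, and 1-Lipschitz. If $\nu$ is the member of the family with mean $y$, then

$$\nabla^2\psi_\tau(y)=\tau\operatorname{Cov}(\nu)^{-1}-I.$$

Apply part 3 with $\psi$ equal to the average of $\psi_\tau$ over the dyadic $\tau\in[\delta,1]$. Put $b_i=a_i/\|a_i\|$. By (A.5), the forms $H_i$ and $\nabla^2\psi_\tau(y_i)$ are bounded on $b_i^\perp$ by some $K_1=\mathrm{poly}$.

For $s\perp b_i$, take the least dyadic $\tau\ge\max\{\delta,81(K_1+1)\|s\|^2\}$. If $\tau\le1$, the density $\nu$ with mean $y_i$ satisfies $s^T\operatorname{Cov}(\nu)^{-1}s\le1/81$. Hence $\nu(y_i\pm s)\ge2^{-n}\nu(y_i)$, and so $\Delta_s\varphi(y_i)\le2n\tau$. If $\tau>1$, the bound $\Delta_s\varphi\le2\|s\|$ suffices. This proves (ii).

*5. Proof of (iii).* Apply part 3 again, now with $\psi=0$, so that $A_i=H_i/J$. Let $\mathcal I$ be the set of nodes with $\lambda_i>1/2$ and $\|a_i\|>1$. For all other nodes, (A.5) gives $\|A_i\|\le\mathrm{poly}$.

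For $i\in\mathcal I$, put $\bar a_i=a_i/\|a_i\|$ and $t_i=\|a_i\|M^{-1}a_i$. Then

$$\langle\bar a_i,t_i\rangle=1,\qquad \|t_i\|^2_{M-\lambda_ia_ia_i^T}=(1-\lambda_i)\|a_i\|^2\le2K_0.\tag{A.6}$$

Since $M-\lambda_ia_ia_i^T\succeq C$, this also gives $\|t_i\|\le\mathrm{poly}$. By (A.3)–(A.5),

$$M_0=\sum_{i\notin\mathcal I}A_i+\sum_{i\in\mathcal I}\lambda_ia_ia_i^T\succeq(P^{-1}-2P^{-2})M\succeq P^{-28}I.$$

Given $s$, put $s'=s-\sum_{i\in\mathcal I}\langle\bar a_i,s\rangle t_i$. Each $a_i$ with $i\in\mathcal I$ is orthogonal to $s-\langle\bar a_i,s\rangle t_i$. Thus (A.6) and the triangle inequality give

$$\|s'\|_{M_0}\le\Big(\sum_{i\notin\mathcal I}\|s\|_{A_i}^2\Big)^{1/2}+\sqrt{2K_0}\sum_{i\in\mathcal I}|\langle\bar a_i,s\rangle|.$$

Together with the bounds on $M_0$ and $t_i$, this shows that

$$\sum_{i\notin\mathcal I}A_i+\sum_{i\in\mathcal I}\bar a_i\bar a_i^T\succeq I/\mathrm{poly}.$$

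By (A.5), each term on the left is at most poly times the corresponding $H_i/(1+\operatorname{tr}H_i)$. This proves (iii).

*6. Proof of (4).* Keep $\psi=0$, and put $F_i=F-J^{-1}\varphi(y_i(v))+c\sqrt{1+\|v\|^2}$. This function does not depend on $z_i$, and its Hessian in $v$ is $M-A_i$. On $\Omega$, by (A.4),

$$\det F_{vv}\le\frac{\det(M-A_i)}{\det(I-\Pi_i)}\le\frac{2\det(M-A_i)}{1-\lambda_i}\le2\det(M-A_i)\,(1+P^{26}\operatorname{tr}H_i).$$

The last step uses $M-A_i\succeq P^{-26}I$. Also $q(\nabla_vF)\le2q(\nabla_vF_i)$. Substitute both bounds into (A.1) and integrate first over $z_i$. The remaining factor $q(\nabla_vF_i)\det(F_i)_{vv}$ has integral at most 1 in $v$. This gives (4) and completes the proof. ∎

**Lemma 3.** *On $\Omega$, step 3 can be carried out with poly calls and $O(nL)$ additional bits, with probability $1-O(nL/P)$. Its result satisfies $\|\tilde v-\hat v\|^2\le4K\delta$.*

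**Proof of Lemma 3.** Apply step 1 repeatedly to $\Phi$, starting from $\{\Phi\le\Phi(0)+1\}$. This set lies between $B/2$ and $P^6B$. By Lemma 2, it suffices to construct a recoverable poly-frame directly at each later level.

Let $Q=\{\Phi\le b\}$, where $\gamma=b-\min\Phi>\delta$. Let $v$ be the current $P^2$-deep point, and put $\gamma'=b-\Phi(v)\in[\gamma/P^2,\gamma]$. Then $\hat v\in Q$, and by (i) the set $Q$ lies within distance $\sqrt{3K\gamma}$ of $\hat v$.

Let $\pi_i$ be the norm with unit ball

$$\{s:\ \Delta_sp(y_i(v))\le\gamma',\ \|s\|^2\le\gamma'\}.$$

We first bound $\pi_i$ on $b_i^\perp$. Consider the nonnegative convex functions

$$r_i(v')=\varphi(y_i(v'))-\varphi(y_i)-\langle\nabla\varphi(y_i),v'-\hat v\rangle .$$

Their average is at most $2\gamma$ on $Q$, so each is at most $2J\gamma$ there. For $s\perp b_i$ with $\|s\|^2\le\gamma$, property (ii) gives $r_i(\hat v\pm s)\le2K\gamma$.

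Since $v$ is deep, $v=(1-t)v_1+t\hat v$ with $v_1\in Q$ and $t=1/(1+P^2)$. By convexity, $\Delta_{ts}p(y_i(v))\le(4J+4K+2)\gamma$. Hence $\pi_i(s)\le\vartheta\|s\|$ on $b_i^\perp$, where $\vartheta=\mathrm{poly}/\sqrt\gamma$.

Let $g_{im}$ be a subgradient of $\pi_i$ at the $m$th unit coordinate vector. Its projection on $b_i^\perp$ has norm at most $\vartheta$. For some $m$ we have $\|g_{im}\|\ge\pi_i(b_i)/\sqrt n$. For this $m$ and every $s$,

$$\pi_i(s)\le|\langle b_i,s\rangle|\,\pi_i(b_i)+\vartheta\|s\|\le\sqrt n\,\big(|\langle g_{im},s\rangle|+3\vartheta\|s\|\big).\tag{A.7}$$

Take $g_0\in\partial\Phi(v)$, and define

$$W_0(s)=\|s\|^2/\gamma'+\langle g_0,s\rangle^2/\gamma'^2+\sum_{i,m}\langle g_{im},s\rangle^2 .$$

By Lemma 1, this form is recoverable from $v$ and $b$.

If $v\pm s\in Q$, then $|\langle g_0,s\rangle|\le\gamma'$, $\Delta_sp(y_i(v))\le2J\gamma'$, and $\|s\|^2\le3K\gamma$. Thus $W_0(s)\le\mathrm{poly}$. Since $v$ is deep, $W_0\le\mathrm{poly}$ on all of $Q-Q$.

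Conversely, suppose that $W_0(s)$ is below a suitable $1/\mathrm{poly}$. Then $|\langle g_0,s\rangle|\le\gamma'/2$, and (A.7) gives $\pi_i(s)\le1/2$ for all $i$. Therefore

$$\Phi(v+s)\le\Phi(v)+\langle g_0,s\rangle+\Delta_s\Phi(v)\le b .$$

So $W_0$ yields the required frame. The bound on $\|\tilde v-\hat v\|$ follows from (i). ∎

**Lemma 4.** *Let (a) or (b) hold. Let $\mathcal N$ be the set of $y\in KB$ with at least one of the following properties:*

*(1) $\max_eD_e(y)\le2\Theta$ and $\max_e|D_e(y)-e^T\nabla^2\varphi(y)e|>1/\Theta$;*

*(2) $\max_eD_e(y)>\Theta/2$ and $\operatorname{tr}\nabla^2\varphi(y)<\Theta/4$.*

*Then, for all sufficiently small $\eta$, the supremum in (4) is at most $2^{O(L)}\Theta^3h$. The implied constant does not depend on $c_2$, $c_3$, or $c_4$.*

**Proof of Lemma 4.** Measure volumes in the basis $e_1,\dots,e_n$. Then $y+z_i$ is uniform on a unit cube. Fix this cube and $e\in\mathcal E$. Enlarge the cube by 1 on both sides in the one or two coordinates occurring in $e$, and consider the lines of direction $e$ within the resulting box.

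On each line, divide the function $g(t)=p(y+te)$ into pieces on whose interiors it is smooth with monotone $g''$. We claim that the number of pieces, integrated over the lines, is at most $2^{O(L)}$.

Under (a), for a line missing the origin, the point $(y+te)/g(t)$ runs along a plane algebraic curve of degree at most $S$. Hence the graph of $g$ lies on such a curve. By Bézout's theorem, $S^{O(1)}$ pieces suffice.

Under (b), two nonparallel integer vectors of norm at most $S$ form an angle with sine at least $S^{-2}$. So the gradients of $p$ that correspond to distinct facets differ by at least $2^{-O(L)}$. Between consecutive facets there are $O(1)$ pieces coming from the ball. On almost every line, the number of pieces is thus at most $2^{O(L)}$ times one plus the variation of $\nabla p$. The integral of this variation is at most a constant times the mass of $\operatorname{tr}\nabla^2p$ in the box. This mass is $O(n\|E^{-1}\|^2)$, because each $\partial_{e_m}p$ is bounded by 1 and monotone along $e_m$. The claim is proved.

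Subdivide the pieces further where $g''$ crosses $\Theta/3$ or $3\Theta$. Note that $D_e$ is the average of the measure $g''$ with a triangular kernel on $[t-h,t+h]$. We estimate the total variation of $g''-D_e\,dt$ on the set $\{D_e<3\Theta\}$.

A point of this set farther than $h$ from all breakpoints lies in a piece where $g''\le3\Theta$. There $|g''(t)-D_e|\le|g''(t+h)-g''(t-h)|$. The integral of this bound is at most $6\Theta h$ per piece.

For any point $t$ of the set, the measure $g''$ gives mass at most $6\Theta h$ to $[t-h/2,t+h/2]$. So the $h$-neighborhood of a breakpoint also contributes $O(\Theta h)$.

Thus the measure $|\partial_e^2p-D_e\,dy|$, restricted to $\{D_e<3\Theta\}$, has mass at most $2^{O(L)}\Theta h$ on every unit cube. Convolution with a probability density preserves this bound. Since $D_e$ is Lipschitz, the set $\{D_e<3\Theta\}$ contains a fixed neighborhood of $\{D_e\le2\Theta\}$. Consequently, uniformly over the cubes as $\eta\to0$,

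$$\int_{D_e\le2\Theta}|e^T\nabla^2\varphi\,e-D_e|\,dy\le2^{O(L)}\Theta h+o(1).\tag{A.8}$$

At a point of type (1), let $r>1/\Theta$ be the largest discrepancy. Then

$$1+\operatorname{tr}\nabla^2\varphi\le1+n\|E^{-1}\|^2(2\Theta+r)\le2^{O(L)}\Theta^2r.$$

Summing (A.8) over $e$ bounds the contribution of these points.

At a point of type (2), the weight $1+\operatorname{tr}\nabla^2\varphi$ is at most $\Theta$. The $h$-neighborhoods of the breakpoints have measure at most $2^{O(L)}h$. Outside them, $D_e>\Theta/2$ implies $g''\ge\Theta/3$. As $\eta\to0$, the function $e^T\nabla^2\varphi\,e$ tends to $g''$ almost everywhere. Since $\|e\|\le1$, the measure of the remaining points of type (2) in $KB$ tends to zero. ∎

**Proof of Theorem 2.** Suppose that $\beta'>f^*+\varepsilon$. Then $Q_{\beta'}$ contains a ball of radius $\varepsilon/(2n)$. Hence $\|T_1^{-1}\|\le2^{O(L)}$, which permits the choice of $c_1$. Lemmas 1–3 justify steps 1–3, and the record occupies $O(kdnL)$ bits. It remains to show that

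$$I/\mathrm{poly}\preceq W\preceq\mathrm{poly}\cdot I\tag{A.9}$$

in the normalized coordinates.

Choose $c_3$ large and $\eta$ small. By (4) and Lemma 4, with probability $1-O(1/P)$ the event $\Omega$ occurs and no $y_i$ lies in $\mathcal N$. By Lemma 3 and the choice of $c_4$, we have $\|\tilde y_i-y_i\|+\delta\le h^2/(10\Theta)$. Hence $|D_e(\tilde y_i)-D_e(y_i)|\le1/\Theta$.

The vector $w$ is independent of the matrices $\tilde H_i$ and $gg^T$ in step 5. For a nonzero positive semidefinite $A$,

$$t^2\operatorname{tr}A/n\le w^TAw\le\operatorname{tr}A/t$$

with probability at least $1-2t$. Take $t=1/(JP)$. Then, with probability $1-O(1/P)$, every $R_i$ is within a poly factor of $\tilde H_i/(1+\operatorname{tr}\tilde H_i)$ or $gg^T/\|g\|^2$, according to its case. This proves the upper bound in (A.9).

In the first case of step 5, the point $y_i$ is not of type (1). So $|D_e(\tilde y_i)-e^TH_ie|\le2/\Theta$ for all $e$. By polarization and the choice of $c_2$,

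$$H_i\preceq\tilde H_i\preceq H_i+(6n/\Theta)\|E^{-1}\|^2I\preceq H_i+I.\tag{A.10}$$

In the second case, the point $y_i$ is not of type (2), so $\operatorname{tr}H_i\ge\Theta/4$. By (ii), the matrix $H_i/(1+\operatorname{tr}H_i)$ differs from $b_ib_i^T$ by at most $\mathrm{poly}/\sqrt\Theta$ in norm.

Convexity gives $\|g\|\ge\langle g,e\rangle\ge h\Theta/2$. Each of the two cutting planes defining $g$ lies at most $h\|g\|$ below $p$ at $\tilde y_i$. Each therefore lies at most $r=2h\|g\|$ below $\varphi$ at $y_i$, and $r\ge\delta$. For $s\perp b_i$ with $\|s\|^2=r$, property (ii) gives

$$\langle g,s\rangle\le\Delta_s\varphi(y_i)+2r\le4Kr.$$

So the projection of $g/\|g\|$ on $b_i^\perp$ has norm at most $8K/\sqrt\Theta$. It follows that

$$\left\|\frac{gg^T}{\|g\|^2}-\frac{H_i}{1+\operatorname{tr}H_i}\right\|\le\frac{\mathrm{poly}}{\sqrt\Theta}.\tag{A.11}$$

For large $c_2$, the errors in (A.11) sum to at most $1/(2K)$. Now (iii), (A.10), and (A.11) give the lower bound in (A.9).

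By (2) and (A.9), the new matrix $T$ is a poly-frame of $Q_{\beta'}$. By Remark 1 and Lemma 1, it is recoverable from the new record alone. Neither bound involves the previous frame. ∎

**Proof of Theorem 3.** Initially, the point 0 is $n$-deep in $D$, and $I/n$ is a $2n$-frame of $D$. Apply Theorem 2 successively. By Lemma 2, $O(nL)$ iterations reach accuracy $\varepsilon$. The total probability of failure is $O((nL)^2/P)=O(1/(nL))$, which is below $1/4$ for large $L$.

Each iteration takes poly calls. At any time the method holds $O(kd)$ vectors and the workspaces of a bounded number of subroutines. Its memory is therefore $O(kdnL)=O((nL)^{1+\alpha})$. ∎

**Proof of the Corollary.** Consider the Lovász extension on the unit cube [20]. It is convex, with Lipschitz constant $O(nM)$, and its minimum equals that of the set function. A value and a subgradient are computed from $n+1$ evaluations.

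The extension is affine on each cell of the arrangement of the hyperplanes $x_j=x_{j'}$. These hyperplanes divide any plane into $O(n^4)$ cells, so (a) holds with $S=O(n^4)$.

After translation and scaling, Theorem 3 applies with $L=O(\log(nM))$. It gives a point whose value exceeds the minimum by less than 1. That value is an average of the values on the threshold sets of the point. By integrality, one of these sets is a minimizer. ∎

## REFERENCES

1. Zabotin, I.Ya. and Yarullin, R.S., Cutting-Plane Method Based on Epigraph Approximation with Discarding the Cutting Planes, *Autom. Remote Control*, 2015, vol. 76, no. 11, pp. 1966–1975.
2. Kelley, J.E., The Cutting-Plane Method for Solving Convex Programs, *J. SIAM*, 1960, vol. 8, no. 4, pp. 703–712.
3. Lemaréchal, C., Nemirovskii, A., and Nesterov, Yu., New Variants of Bundle Methods, *Math. Program.*, 1995, vol. 69, pp. 111–147.
4. Vaidya, P.M., A New Algorithm for Minimizing Convex Functions over Convex Sets, *Math. Program.*, 1996, vol. 73, pp. 291–341.
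5. Zhou, S., Gupta, S., and Udell, M., Limited Memory Kelley's Method Converges for Composite Convex and Submodular Objectives, arXiv:1807.07531, 2018.
6. Woodworth, B. and Srebro, N., Open Problem: The Oracle Complexity of Convex Optimization with Limited Memory, *Proc. COLT*, 2019; arXiv:1907.00762.
7. Blanchard, M., Zhang, J., and Jaillet, P., Memory-Constrained Algorithms for Convex Optimization via Recursive Cutting-Planes, arXiv:2306.10096, 2023.
8. Marsden, A., Sharan, V., Sidford, A., and Valiant, G., Efficient Convex Optimization Requires Superlinear Memory, *Proc. COLT*, 2022.
9. Menart, M., Nikolov, A., and Shamir, O., Stronger Memory-Query Tradeoffs for Convex Optimization: The Limitations of Subquadratic Memory, arXiv:2607.24827, 2026.
10. Blanchard, M., Gradient Descent Is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems, arXiv:2404.06720, 2024.
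11. Yu, J. and Blanchard, M., Exponential Memory/Query-Complexity Tradeoffs in High-Accuracy Feasibility Problems, arXiv:2611.29320, 2026.
12. Newman, I., Private vs. Common Random Bits in Communication Complexity, *Inform. Process. Lett.*, 1991, vol. 39, pp. 67–71.
13. Patel, N.R., Smith, R.L., and Zabinsky, Z.B., Pure Adaptive Search in Monte Carlo Optimization, *Math. Program.*, 1989, vol. 43, pp. 317–328.
14. Chaudhuri, K., Monteleoni, C., and Sarwate, A.D., Differentially Private Empirical Risk Minimization, *J. Mach. Learn. Res.*, 2011, vol. 12, pp. 1069–1109.
15. Bubeck, S. and Eldan, R., The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier, *Proc. COLT*, 2015.
16. Liu, Y., Nguyen, H.-A., and Yang, J., Numerical Linear Algebra in Linear Space, preprint, 2025.
17. Applegate, D. and Kannan, R., Sampling and Integration of Near Log-Concave Functions, *Proc. STOC*, 1991, pp. 156–163.
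18. Kannan, R., Lovász, L., and Simonovits, M., Isoperimetric Problems for Convex Bodies and a Localization Lemma, *Discrete Comput. Geom.*, 1995, vol. 13, pp. 541–559.
19. Lovász, L. and Vempala, S., The Geometry of Logconcave Functions and Sampling Algorithms, *Random Struct. Algorithms*, 2007, vol. 30, pp. 307–358.
20. Lovász, L., Submodular Functions and Convexity, in *Mathematical Programming: The State of the Art*, Berlin: Springer, 1983, pp. 235–257.
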